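# Preserving Gromov–Wasserstein Distances Can Require Uncomputably Many Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph coarsening replaces large graphs by small ones. For learning from a collection of graphs, Chen, Yao, Yang and Chen (2023) proposed that the replacement should preserve pairwise Gromov–Wasserstein (GW) distances. This work asks how many nodes that goal requires when the small graphs may be chosen jointly and need not be derived from the originals. A bound depending only on the number $M$ of graphs and the accuracy always exists. We show that it is enormous. Suppose that the distances, including those to the zero graph, must be kept to a fixed accuracy. For positive semi-definite similarity matrices, the setting of Chen et al., the bound grows faster than every computable function of $M$. For nonnegative similarity matrices, $2^{c\sqrt M}$ nodes can be necessary. With no condition on the small graphs, a collection of 2000 graphs can require $\exp(\varepsilon^{-c})$ nodes at accuracy $\varepsilon$. All three results rest on a rigidity theorem: GW distances can force a common alignment of many unlabeled graphs, with an error independent of their number.

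## 1 Introduction

Many learning problems take a whole graph as one data point, and their cost grows quickly with the number of nodes. A common remedy is to shrink every graph first. Most coarsening methods try to retain the spectrum of each graph (Loukas, 2019; Jin et al., 2020). Chen et al. (2023) argued that a classifier depends on the distances between graphs. They therefore asked that $\mathrm{GW}_2(G_1^{(c)},G_2^{(c)})$ be close to $\mathrm{GW}_2(G_1,G_2)$ for all pairs in a dataset. For positive semi-definite (PSD) similarity matrices they bounded the difference spectrally, and they reduced it by running kernel $K$-means on each graph separately.

Their bound contains the discarded part of each spectrum, so it does not say how small the graphs can be made. There is reason to hope that a joint method could do much better. The distances can be preserved even if no small graph is close to its original, and at fixed accuracy they carry only $O(M^2)$ bits. If the nodes were labeled and arbitrary symmetric matrices were compared in Frobenius norm, the Johnson–Lindenstrauss lemma would give $O(\sqrt{\log M}/\varepsilon)$ nodes.

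We show that nothing of this kind holds for the GW distance. Our contributions are the following.

- We prove that GW distances can certify a common alignment. After auxiliary graphs are added to a dataset, any other dataset with nearly the same distances and norms contains aligned matrices with a prescribed Gram matrix (Theorem 4.1).
- We deduce that PSD graphs admit **no computable size bound** at a fixed accuracy (Theorem 4.2). Even the ranks of the small similarity matrices cannot be computably bounded.
- We prove a lower bound of $2^{c\sqrt M}$ nodes, at fixed accuracy, for nonnegative similarity matrices (Theorem 4.3).
- We drop every condition on the small graphs, and show that a fixed number of signless Laplacians can still require $\exp(\varepsilon^{-c})$ nodes (Theorem 4.4).

## 2 Related Work

The GW distance is due to Mémoli (2011). It was extended to general similarity matrices by Sturm (2012), Peyré et al. (2016) and Chowdhury & Mémoli (2019). Approximation of one object by a smaller one is studied by Mémoli et al. (2018) and Chen et al. (2023), and Beier & Eckstein (2026) obtain sharp rates for Euclidean data. Lower bounds for that task do not apply when only pairwise distances must be kept.

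The finite subsets of transport spaces are less well understood. Capdeville (2024) treats subsets of the GW space with at most four points. Andoni et al. (2018) show that the square root of every finite metric embeds almost isometrically in a Wasserstein space. Such universality leads to size bounds by counting, but a count of $O(M^2)$ bits cannot reach the bounds proved here. A recent preprint (arXiv:2612.45714) shows that exact isometric embeddability in CAT(0) spaces is undecidable. Our results tolerate a fixed error. We know of no earlier exponential lower bound for GW size reduction, either at fixed accuracy or for a fixed number of graphs.

The proofs borrow several ideas. Gluing optimal alignments along a tree underlies the tree comparison of Lebedeva et al. (2019). Robustly asymmetric graphs were used to simulate node labels by Goldreich & Wigderson (2021). Sikora & Varvitsiotis (2017) expressed quantum correlations through Gram matrices of PSD matrices. Together with MIP\*=RE (Ji et al., 2020; Dong et al., 2024), their work essentially gives the analogue of Theorem 4.2 for labeled matrices. What we add there is the passage to unlabeled graphs with constant loss. Theorem 4.3 uses the locally testable codes of Dinur et al. (2022) and Panteleev & Kalachev (2022). The self-similar space behind Theorem 4.4 is inspired by entanglement embezzlement (van Dam & Hayden, 2003) and its use as a dimension witness (Coladangelo, 2020).

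## 3 Notations and Preliminaries

### 3.1 Graphs, kernels, and the GW distance

A *graph* $G$ is a finite node set with a probability mass vector $\mathbf m$ and a real symmetric similarity matrix $S$. It is *PSD* or *nonnegative* if $S$ is PSD or entrywise nonnegative. The signless Laplacian $D+A$ has both properties.

A *kernel* on a finite probability space $\Omega$ is a symmetric function on $\Omega^2$, so kernels and graphs are the same objects. Inner products and norms are those of $L^2(\Omega^2)$. In particular,
$$\|G\|^2=\sum_{u,v}m_um_vS_{uv}^2 .$$
A kernel is *$\Lambda$-flat* if each row has mean square at most $\Lambda^2$.

A *random node* of $G$ is a random variable $\xi$ with law $\mathbf m$. For a kernel $Y$ on the nodes of $G$, we write $Y(\xi)$ for the kernel $(\omega,\omega')\mapsto Y(\xi(\omega),\xi(\omega'))$. We call $S(\xi)$ a *copy* of $G$. The GW distance is
$$d(G,H)=\mathrm{GW}_2(G,H)=\min\|x-y\|,$$
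over copies $x$ of $G$ and $y$ of $H$ on a common space. Note that $\|G\|=d(G,O)$, where $O$ is the graph with zero similarity matrix. Graphs at distance zero count as one member of a family.

### 3.2 Distance-preserving reductions

**Definition 3.1.** An *$\varepsilon$-reduction* of a finite family $\mathcal G$ assigns a graph $\widetilde G$ to each member so that
$$|d(\widetilde G,\widetilde H)-d(G,H)|\le\varepsilon\qquad(G,H\in\mathcal G).$$
It is *anchored* if also $\big|\|\widetilde G\|-\|G\|\big|\le\varepsilon$ for all $G$. It is PSD, or nonnegative, if all $\widetilde G$ are. Its *size* is the largest number of nodes of a $\widetilde G$.

The small graphs may have arbitrary masses and may depend on the entire family. Every rule $S\mapsto CSC^\top$ with a nonnegative matrix $C$ preserves both kinds of positivity and sends $O$ to $O$. This includes node sampling and all three coarsening matrices of Chen et al. (2023). For such rules, anchoring only means that $O$ belongs to the dataset.

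Let $n_{\rm psd}(M,\varepsilon)$ be the least $n$ such that any $M$ PSD graphs of norm at most 1 have an anchored PSD $\varepsilon$-reduction of size at most $n$. Define $n_+(M,\varepsilon)$ likewise for nonnegative graphs.

Both numbers are finite. The array of norms and distances lies in a bounded cube. Cut this cube into finitely many cells of side $\varepsilon$, and fix one family for each cell that contains the array of some family.

## 4 Limits of Graph Reduction in the GW Space

This section states the results and explains their mechanisms. The proofs are in Appendix B.

### 4.1 Distances force a common alignment

Each GW distance uses its own alignment, and the alignments of different pairs need not be compatible. The following theorem overcomes this.

**Theorem 4.1 (Common alignment).** *Let $X_1,\dots,X_k,Z$ be $\Lambda$-flat kernels on a uniform probability space, with $\Lambda\ge1$, and let $0<\delta<1$. There is a family of at most $3k+3$ graphs of norm $O(\Lambda)$, containing $X_1,\dots,X_k$, with the following property. In every anchored $\delta$-reduction, there are copies $x_i$ of $\widetilde X_i$ on one space such that*
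$$|\langle x_i,x_j\rangle-\langle X_i,X_j\rangle|\le C_\Lambda\,\delta^{1/4}\qquad\text{for all }i,j.$$
*If all $X_i$ and $Z-X_i$ are PSD, then so is every member of the family. The same holds for nonnegativity.*

**Remark.** (i) The error does not depend on $k$. This is what permits a fixed accuracy below. (ii) Each linear relation among boundedly many $X_i$ passes approximately to the $x_i$, because the norm of a linear combination is determined by the Gram matrix.

### 4.2 Positive semi-definite similarity matrices

**Theorem 4.2.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For every computable $f:\mathbb N\to\mathbb N$ and all sufficiently large $M$, there are at most $M$ PSD graphs of norm at most 1 such that every anchored PSD $\varepsilon_0$-reduction contains a similarity matrix of rank greater than $f(M)$. In particular,*
$$n_{\rm psd}(M,\varepsilon_0)>f(M).$$

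**Remark.** (i) All distances are at most 2. The theorem therefore also covers maps that fix $O$ and preserve distances within a factor $1\pm\varepsilon_0/2$, after a common rescaling. (ii) A PSD graph of rank $r$ is a weighted point cloud in $\mathbb R^r$ with inner products as similarities. So the inner-product GW distance has no computable bound for dimension reduction, however many points are allowed. (iii) In the proof, the distances describe an entangled strategy for a two-player game. A small reduction would give an almost equally good strategy of small dimension.

### 4.3 Nonnegative similarity matrices

The graphs in Theorem 4.2 may have negative entries. Chen et al. (2023) recommend similarity matrices that are both PSD and nonnegative. These are hard to reduce as well, even if the outputs need not be PSD.

**Theorem 4.3.** *There are absolute constants $\varepsilon_1,c>0$ such that, for infinitely many $M$,*
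$$n_+(M,\varepsilon_1)\ge 2^{c\sqrt M}.$$
*The bound is witnessed by graphs that are both PSD and nonnegative.*

**Remark.** The growth is caused by the missing node labels. For labeled nonnegative matrices, Carathéodory's theorem retains the Gram matrix exactly with $O(M^2)$ reweighted entries. For unlabeled graphs, composing alignments around a cycle of the dataset produces a symmetry. We force the symmetries to include translations by a basis of an error-correcting code.

### 4.4 Arbitrary similarity matrices

**Theorem 4.4.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently small $\varepsilon$. Some family of at most 2000 graphs, of GW diameter at most 1, has no $\varepsilon$-reduction of size less than $\exp(\varepsilon^{-c})$. Its members can be taken to be signless Laplacians of weighted graphs with self-loops, with uniform masses.*

**Remark.** Here the reduction need not be anchored, and its entries may be any real numbers. In a normed space, 2000 points span at most 2000 dimensions, whatever the accuracy.

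## 5 Undecidability of Approximate GW Distance Matrices

One might try to describe the possible distance matrices by a list of inequalities, such as curvature comparisons. No effective description exists, even up to a fixed error. Let $\mathcal D_M$ be the set of arrays of norms and distances of $M$ PSD graphs of norm at most 1. We compare arrays in the maximum norm and take $\varepsilon_0$ rational.

**Corollary 5.1.** *No algorithm, given $M$ and a rational array, rejects all arrays at distance at least $\varepsilon_0/2$ from $\mathcal D_M$ and rejects no array within $\varepsilon_0/8$ of $\mathcal D_M$.*

*Proof.* Suppose one exists. Given $M$, take a finite rational grid of mesh $\varepsilon_0/8$ in the cube of possible arrays. At each grid point, run the algorithm. In parallel, for $n=1,2,\dots$, test whether some PSD graphs with at most $n$ nodes have an array within $\varepsilon_0/2$ of the point. Each test is decidable by Tarski's theorem.

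At every grid point, either the algorithm rejects or a test succeeds. The array of any family is within $\varepsilon_0/8$ of a grid point, which is never rejected. So the largest $n$ found is a computable upper bound on $n_{\rm psd}(M,\varepsilon_0)$. This contradicts Theorem 4.2. ∎

## 6 Conclusions

Choosing the small graphs jointly does not give a usable worst-case guarantee for GW distance preservation. For anchored PSD reductions it does not even give a computable one. A practical guarantee must therefore use some property of the data, such as the spectral decay that enters the bound of Chen et al. (2023).

Our instances are constructed for the purpose, and the constants $\varepsilon_0,\varepsilon_1$ are small. The two results at fixed accuracy use both positivity and anchoring. We do not prove an exponential bound at fixed accuracy without these conditions.

## References

- Andoni, A., Naor, A., Neiman, O. Snowflake universality of Wasserstein spaces. *Ann. Sci. ENS*, 2018.
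- Beier, F., Eckstein, S. Gromov–Wasserstein quantization and clustering: structure, rates, and algorithms. arXiv:2608.11016, 2026.
- Capdeville, B. Isometric embedding of the $n$-point spaces into the space of spaces for $n\le4$. arXiv:2402.18156, 2024.
- Chen, Y., Yao, R., Yang, Y., Chen, J. A Gromov–Wasserstein geometric view of spectrum-preserving graph coarsening. *ICML*, 2023.
- Chowdhury, S., Mémoli, F. The Gromov–Wasserstein distance between networks and stable network invariants. *Inf. Inference*, 2019.
- Coladangelo, A. A two-player dimension witness based on embezzlement, and an elementary proof of the non-closure of the set of quantum correlations. *Quantum*, 2020.
- Dinur, I., Evra, S., Livne, R., Lubotzky, A., Mozes, S. Locally testable codes with constant rate, distance, and locality. *STOC*, 2022.
- Dong, Y., Fu, H., Natarajan, A., Qin, M., Xu, H., Yao, P. The computational advantage of MIP\* vanishes in the presence of noise. *CCC*, 2024.
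- *Finite subsets of CAT(0) spaces.* arXiv:2612.45714.
- Füredi, Z., Komlós, J. The eigenvalues of random symmetric matrices. *Combinatorica*, 1981.
- Goldreich, O., Wigderson, A. Robustly self-ordered graphs: constructions and applications to property testing. *CCC*, 2021.
- Ji, Z., Natarajan, A., Vidick, T., Wright, J., Yuen, H. MIP\*=RE. arXiv:2001.04383, 2020.
- Jin, Y., Loukas, A., JaJa, J. Graph coarsening with preserved spectral properties. *AISTATS*, 2020.
- Lebedeva, N., Petrunin, A., Zolotov, V. Bipolar comparison. *Geom. Funct. Anal.*, 2019.
- Loukas, A. Graph reduction with spectral and cut guarantees. *JMLR*, 2019.
- Mémoli, F. Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.*, 2011.
- Mémoli, F., Sidiropoulos, A., Singhal, K. Sketching and clustering metric measure spaces. Preprint, 2018.
- Panteleev, P., Kalachev, G. Asymptotically good quantum and locally testable classical LDPC codes. *STOC*, 2022.
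- Peyré, G., Cuturi, M., Solomon, J. Gromov–Wasserstein averaging of kernel and distance matrices. *ICML*, 2016.
- Sikora, J., Varvitsiotis, A. Linear conic formulations for two-party correlations and values of nonlocal games. *Math. Program.*, 2017.
- Sturm, K.-T. The space of spaces: curvature bounds and gradient flows on the space of metric measure spaces. Preprint, 2012.
- van Dam, W., Hayden, P. Universal entanglement transformations without communication. *Phys. Rev. A*, 2003.

## A Useful Facts

### A.1 Entangled games

A two-player game has finite question sets, a rational distribution on question pairs $(s,t)$, and a rule that accepts some answer pairs $(a,b)$. A *measurement* is a list of PSD matrices summing to the identity. By the Schmidt decomposition, a strategy of dimension $h$ consists of complex $h\times h$ measurements $(A_{sa})_a$ and $(B_{tb})_b$, and a PSD matrix $\Sigma$ with $\operatorname{Tr}\Sigma^2=1$. Its answer probabilities are
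$$p(a,b\mid s,t)=\operatorname{Tr}(\Sigma A_{sa}\Sigma B_{tb}).\tag{1}$$

**Theorem A.1** (Ji et al., 2020; with boundedly many answers, Dong et al., 2024). *There are an integer $r$, rationals $\sigma_0<\sigma_1$, and an algorithm that maps each Turing machine to a game with $r$ answers per player, as follows. If the machine halts, some finite-dimensional strategy wins with probability at least $\sigma_1$. Otherwise, every such strategy wins with probability at most $\sigma_0$.*

### A.2 Locally testable codes

**Theorem A.2** (Dinur et al., 2022; Panteleev & Kalachev, 2022). *There are constants $q$ and $\kappa>0$ such that, for infinitely many $D$, some linear code $\mathcal C\subset\mathbb F_2^D$ has the following properties. Its dimension and minimum distance are at least $\kappa D$. It has a list of $O(D)$ test sets $I\subset[D]$, each of size at most $q$. For every word $w$, the fraction of test sets with $w|_I\notin\mathcal C|_I$ is at least $\kappa\operatorname{dist}(w,\mathcal C)/D$.*

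### A.3 Two standard inequalities

For PSD matrices and Schatten norms,
$$\|P^{1/2}-Q^{1/2}\|_4^2\le\|P-Q\|_2.\tag{2}$$
Indeed, let $e$ be a unit eigenvector of $P^{1/2}-Q^{1/2}$ with eigenvalue $\lambda$. Then $|\langle e,(P-Q)e\rangle|=|\lambda|\langle e,(P^{1/2}+Q^{1/2})e\rangle\ge\lambda^2$. Square this and sum over an eigenbasis.

Next, let $\beta\in\{-1,0,1\}$ and $Y$ be finite random variables. With entropy in bits,
$$\mathsf H(\beta\mid Y)\ge\mathbb P(\beta\ne0)-\mathrm{TV}\big((\beta,Y),(-\beta,Y)\big).\tag{3}$$
The right side equals $2\sum_y\min_{\pm}\mathbb P(\beta=\pm1,Y=y)$. To obtain (3), condition also on $|\beta|$, and use that the binary entropy of $t$ is at least $2\min(t,1-t)$.

## B Proofs of Theorems 4.1–4.4

Below, $C,c>0$ are constants that may change between lines. We write $x\approx y$ if the numbers or kernels $x,y$ differ by at most $C\delta^c$. Constants may depend on a bound for norms or flatness, but never on the number of graphs or nodes. In Theorems 4.2–4.4 these bounds are absolute, so a final rescaling gives the stated normalization.

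### B.1 Models and technical lemmas

We often use the following gluing operation. Suppose a space carries a random node $\xi$ of $G$, and we are given a joint law of random nodes, one of which is a node of $G$. We can enlarge the space to carry that joint law, with that node equal to $\xi$. The new nodes are taken conditionally independent of the old space given $\xi$.

To handle unanchored reductions, we use a slightly weaker notion than an anchored reduction.

**Definition B.1.** A *$\delta$-model* of $\mathcal G$ consists of a graph $\check G$ for each member and a coupling $\pi_{GH}$ of $\check G,\check H$ for each unordered pair, with $\pi_{GG}$ the identity. Copies $x$ of $\check G$ and $y$ of $\check H$ are *linked* if their nodes have joint law $\pi_{GH}$. We require:

- **(M1)** $\big|\|\check G\|-\|G\|\big|\le\delta$.
- **(M2)** If $x,y$ are linked, then $\|x-y\|\le d(G,H)+\delta$.
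- **(M3)** If $x,y$ are joined by a chain of at most $L\ge1$ links, then $\|x-y\|\ge d(G,H)-L\delta$.

An anchored $\delta$-reduction, with optimal couplings, is a $\delta$-model. A *model copy* of $G$ is a copy of $\check G$. To *attach* one to a given copy means to glue it on by a link.

The next five lemmas are proved in Appendix B.6.

**Lemma B.2 (Random kernels).** *Let $V_0$ be a finite probability space and $0<p<1$. For all large $K$, there is a $\sqrt2$-flat kernel $R$ on $V_0\times[K]$, with values in $\{0,p^{-1/2}\}$ and mean at most $2\sqrt p$, such that any two random nodes satisfy*
$$\big|\langle R(\xi),R(\xi')\rangle-\mathbb P(\xi=\xi')^2\big|\le3p.$$
*If $V_0$ is uniform, we may also require $R+3\sqrt N I\succeq0$, where $N=|V_0|K$.*

**Lemma B.3 (Frames).** *Let $\mathcal Y$ be a finite set of $\Lambda$-flat kernels on a uniform space $V_0$, and let $\delta>0$. For some $K$ there is a PSD, nonnegative, $O(\Lambda)$-flat kernel $F$ on $V_0\times[K]$, called a frame, such that*
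$$d(F+Y_1,F+Y_2)^2\ge\|Y_1-Y_2\|^2-\delta\qquad(Y_1,Y_2\in\mathcal Y).$$
*Moreover, $|\langle f,y\rangle|\le\delta$ for all copies $f$ of $F$ and $y$ of a member of $\mathcal Y$.*

Here kernels on $V_0$ are pulled back to $V_0\times[K]$.

For kernels $B,Y$ on one space, we call $Y$ a *direction at $B$* if
$$d(B+Y,B-Y)^2\ge4\|Y\|^2-C\delta.$$

**Lemma B.4 (Directions).** *Let $Y$ be a direction at $B$, and take a $\delta$-model of a family containing $B$ and $B\pm Y$. There is a kernel $\widehat Y$ on the nodes of $\check B$, with $\|\widehat Y\|\approx\|Y\|$, such that the following hold for $0\le\eta\le1$ and $1\le L\le1/\delta$.*

*(i) Let $b=\check B(\xi)$, and let $p$ be a model copy of $B+Y$ joined to $b$ by at most $L$ links. If $\|p-b\|\le\|Y\|+\eta$, then*
$$\|p-b-\widehat Y(\xi)\|\le C\sqrt{\eta+L\delta}.$$

*(ii) If $\check B(\xi_1)$ and $\check B(\xi_2)$ are joined by at most $L$ links, then*
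$$\|\widehat Y(\xi_1)-\widehat Y(\xi_2)\|\le\|\check B(\xi_1)-\check B(\xi_2)\|+C(L\delta)^{1/4}.$$

*Only part (ii) uses (M1).*

**Lemma B.5 (Change of measure).** *Let $\mu$ be a probability measure on a finite set. Let $z$ be a function with $1/2\le\|z\|\le2$ in $L^2(\mu)$, and put $\nu=z^2\mu/\|z\|^2$. Suppose that $\|z(\theta)-z(\theta')\|\le\eta$ under a coupling $\pi$ of $\mu$ with itself. Then there is a coupling of $\nu$ with itself under which*
$$\mathbb E\min\Big\{1,\Big|\frac{f(\theta)}{z(\theta)}-\frac{g(\theta')}{z(\theta')}\Big|\Big\}\le C\eta$$
*for all $f,g$ that satisfy $\|g\|\le2$ and, under $\pi$, $\|f(\theta)-g(\theta')\|\le\eta$.*

**Lemma B.6 (Removing the anchor).** *A family $\mathcal G$ of $k$ graphs of bounded norm is contained in a family $\mathcal G^+$ of at most $1+2k+\binom k2$ graphs of bounded norm, as follows. Every $\varepsilon$-reduction of $\mathcal G^+$ yields a $C\varepsilon^{1/8}$-model of $\mathcal G$ in which $\check G$ has the same nodes as $\widetilde G$.*

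### B.2 Proof of Theorem 4.1

We prove the conclusion for every $\delta$-model. We also show that any two of the copies $x_i$ are joined by at most four links.

Apply Lemma B.3 to the $2\Lambda$-flat kernels
$$\mathcal Y=\{0,Z/2,Z\}\cup\{X_i,\ Z-X_i:i\le k\}.$$
The family consists of all $F+Y$ with $Y\in\mathcal Y$, together with all $X_i$. It has the asserted size, norms and positivity.

Take a model copy $b$ of $F+Z/2$, and attach to it a model copy $p_Y$ of each $F+Y$. Put $v_Y=p_Y-b$ and $\bar Y=Y-Z/2$. By (M2), (M3) and Lemma B.3,
$$\|v_Y\|\le\|\bar Y\|+\delta,\qquad\|v_Y-v_{Y'}\|^2\ge\|\bar Y-\bar Y'\|^2-C\delta.$$
Expanding the square gives
$$\langle v_Y,v_{Y'}\rangle\le\langle\bar Y,\bar Y'\rangle+C\delta.\tag{4}$$
Since $\overline{Z-Y}=-\bar Y$, it follows that $\|v_Y+v_{Z-Y}\|^2\le C\delta$. Applying (4) also with $Z-Y$ in place of $Y$, we get
$$|\langle v_Y,v_{Y'}\rangle-\langle\bar Y,\bar Y'\rangle|\le C\sqrt\delta.$$
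Thus the kernels $p_{X_i}-p_0$ have the required Gram matrix up to $C\sqrt\delta$.

It remains to replace them by copies. Fix $i$, write $p=p_{X_i}$ and $f=p_0$, and attach a model copy $x_i$ of $X_i$ to $p$. We have the identity
$$\|p-f-x_i\|^2=\big(\|p-f\|^2+\|p-x_i\|^2\big)+\big(\|f\|^2+\|x_i\|^2\big)-\|p\|^2-\|f-x_i\|^2.$$
Let $T=\|F\|^2+\|X_i\|^2$. We bound the four terms in turn.

- The first bracket is at most $T+C\sqrt\delta$, by the preceding paragraph and (M2).
- The second bracket is at most $T+C\delta$, by (M1).
- We have $\|p\|^2\ge T-C\delta$, by (M1) and $|\langle F,X_i\rangle|\le\delta$.
- We have $\|f-x_i\|^2\ge T-C\delta$, by (M3) and $d(F,X_i)^2\ge T-2\delta$.

Hence $\|p-f-x_i\|\le C\delta^{1/4}$, and the theorem follows. ∎

### B.3 Proof of Theorem 4.2

**From a strategy to graphs.** Take a game with $r$ answers and a strategy as in (1). Consider the PSD matrices
$$X_{sa}=\Sigma^{1/2}A_{sa}\Sigma^{1/2},\qquad Y_{tb}=\Sigma^{1/2}B_{tb}\Sigma^{1/2},\qquad Z=\Sigma.$$
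Let $k$ be the length of this list, which depends only on the game. Each matrix lies between $0$ and $Z$, so it has Frobenius norm at most 1. Also
$$\sum_aX_{sa}=Z=\sum_bY_{tb},\qquad\operatorname{Tr}(X_{sa}Y_{tb})=p(a,b\mid s,t).\tag{5}$$

The linear map
$$X\mapsto\frac1{\sqrt2}\begin{pmatrix}\Re X&-\Im X\\ \Im X&\Re X\end{pmatrix}$$
preserves positivity and inner products of Hermitian matrices. After applying it and padding with zeros, we may assume that the matrices are real and that their order $h$ is a power of 2.

Choose $h^2$ real orthogonal matrices $E_u$ with $\operatorname{Tr}(E_u^\top E_v)=h\,1_{u=v}$, for instance tensor products of real Pauli matrices. On the uniform space $[h^2]$, define
$$X^\flat(u,v)=\sqrt h\,\operatorname{Tr}(E_u^\top XE_v).$$
This map is linear and preserves positive semi-definiteness. By Parseval's identity, for every $u$,
$$h^{-2}\sum_vX^\flat(u,v)Y^\flat(u,v)=\operatorname{Tr}(XY).$$
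So we obtain 1-flat kernels with the same Gram matrix. Theorem 4.1 turns them into a PSD family with at most $3k+3$ members.

**From a reduction to a strategy.** Take an anchored PSD $\delta$-reduction whose ranks are at most $n$. Theorem 4.1 gives copies $x_{sa},y_{tb},z$. View them as integral operators. They are PSD, they have rank at most $n$, and their $L^2$ inner products are their Hilbert–Schmidt inner products. Restrict them to the sum of their ranges, which has dimension at most $kn$.

Put $\Sigma'=z/\|z\|$ and $z_s=\sum_ax_{sa}$. Since $r$ is a constant, (5) gives $z_s\approx\Sigma'$. Set
$$A'_{sa}=z_s^{-1/2}x_{sa}z_s^{-1/2},$$
using the pseudoinverse, and add the projection onto $\ker z_s$ to one outcome. This is a measurement, and $x_{sa}=z_s^{1/2}A'_{sa}z_s^{1/2}$. By Hölder's inequality and (2),
$$\|x_{sa}-\Sigma'^{1/2}A'_{sa}\Sigma'^{1/2}\|_2\le\|z_s^{1/2}-\Sigma'^{1/2}\|_4\big(\|z_s^{1/2}\|_4+\|\Sigma'^{1/2}\|_4\big)\approx0.$$
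Define $B'_{tb}$ in the same way. Then
$$\operatorname{Tr}(\Sigma'A'_{sa}\Sigma'B'_{tb})\approx\langle x_{sa},y_{tb}\rangle\approx p(a,b\mid s,t).$$
The winning probability therefore changes by at most $C\delta^c$, independently of the number of questions. Fix $\delta$ so that this is less than $\sigma_1-\sigma_0$. After rescaling, this fixes $\varepsilon_0$.

**Choice of the games.** We may assume that $f$ is increasing. By the recursion theorem, we can define a computable sequence of machines $\mathsf T_1,\mathsf T_2,\dots$, each with access to the descriptions of all of them. Let $k_j$ be the value of $k$ for the game that Theorem A.1 assigns to $\mathsf T_j$, and put
$$M_j=j+\max_{i\le j}(3k_i+3).$$

The machine $\mathsf T_j$ computes $M_{j+1}$. It then decides whether its own game has a strategy of dimension at most $M_{j+1}f(M_{j+1})$ that wins with probability greater than $\sigma_0$. This is decidable by Tarski's theorem. The machine loops forever if the answer is yes, and halts otherwise.

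A yes answer would contradict Theorem A.1. So the answer is no, the machine halts, and some strategy wins with probability at least $\sigma_1$. Form the family of that strategy. It has at most $M_j$ members.

Now let $M_j\le M<M_{j+1}$. A reduction with ranks at most $f(M)$ would give a strategy of dimension at most $k_jf(M)\le M_{j+1}f(M_{j+1})$ that wins with probability greater than $\sigma_0$. No such strategy exists. ∎

### B.4 Proof of Theorem 4.3

**The family.** Take a code from Theorem A.2, with basis $v_1,\dots,v_k$. For $A\subset\mathcal C$, define a kernel on the uniform space $\mathcal C$ by
$$X_A(u,v)=\sqrt{|\mathcal C|}\;1_{u=v\in A}.$$
It is PSD, nonnegative and 1-flat, and $\langle X_A,X_{A'}\rangle=|A\cap A'|/|\mathcal C|$.

Let $\mathcal A$ consist of the subsets of $\mathcal C$ that are determined by one coordinate or by the coordinates of one test set. It has $O(D)$ members. It is closed under complements and under translation by codewords.

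Let $F$ be a frame for $\{X_A:A\in\mathcal A\}$, on $\mathcal C\times[K]$. Put $B=F+X_{\mathcal C}/2$ and $Y_A=X_A-X_{\mathcal C}/2$. By Lemma B.3, each $Y_A$ is a direction at $B$.

Let $t_j$ be translation by $v_j$ on $\mathcal C\times[K]$, acting on both arguments of a kernel. For each $j$, apply Theorem 4.1 to the list
$$B,\quad B\circ t_j,\quad X_A,\quad F+X_A,\quad(F+X_A)\circ t_j\qquad(A\in\mathcal A),$$
with $Z=F+F\circ t_j+X_{\mathcal C}$. The union of the resulting families has $O(D^2)$ members, all PSD and nonnegative.

**Symmetries of a reduction.** Take an anchored nonnegative $\delta$-reduction of size $n$. Let $\Theta$ be the set of ordered pairs of nodes of $\widetilde B$, with the product measure $\mu$. Thus $|\Theta|\le n^2$. Using Lemma B.4, define the functions $y_A=\widehat Y_A-\widehat Y_\emptyset$ on $\Theta$.

Fix $j$. The kernels $B$ and $B\circ t_j$ are the same member of the family, and so are $F+X_A$ and $(F+X_A)\circ t_j$. Theorem 4.1 thus supplies two random nodes $\xi,\xi'$ of $\widetilde B$, together with nonnegative copies $x_A$ of $\widetilde X_A$. The list satisfies
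$$(F+X_A)-F=X_A,\qquad(F+X_A)\circ t_j-F\circ t_j=X_{A+v_j}.$$
These relations pass to the copies. The Gram estimate also verifies the hypothesis of Lemma B.4(i) at both copies of $\widetilde B$. Therefore
$$y_A(\xi)\approx x_A,\qquad y_A(\xi')\approx x_{A+v_j}\approx y_{A+v_j}(\xi).\tag{6}$$

By (6), we may replace each $y_A$ by its positive part. With $z=y_{\mathcal C}$, we then have
$$\langle y_A,y_{A'}\rangle\approx|A\cap A'|/|\mathcal C|,\qquad y_A+y_{A^c}\approx z.$$

**Rounding to words.** Let $E_A=\{y_A>z/2\}\subset\Theta$. Pointwise,
$$|y_A-z1_{E_A}|^2=\min(y_A,|z-y_A|)^2\le y_Ay_{A^c}+y_A|z-y_A-y_{A^c}|.$$
Hence $y_A\approx z1_{E_A}$. Under $\nu=z^2\mu/\|z\|^2$, we obtain
$$\nu(E_{\mathcal C})=1,\qquad\nu(E_A\cap E_{A'})\approx|A\cap A'|/|\mathcal C|.$$
Consequently, any identity among boundedly many $1_A$, with coefficients $\pm1$, holds among the $1_{E_A}$ outside a set of measure $\approx0$. Indeed, its defect is integer-valued and has small $L^2(\nu)$ norm.

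Write $[i]=\{u\in\mathcal C:u_i=1\}$ and $[I,\alpha]=\{u\in\mathcal C:u|_I=\alpha\}$. Define a word by $w_i(\theta)=1_{E_{[i]}}(\theta)$. For a test set $I$, we have
$$\sum_{\alpha\in\mathcal C|_I}1_{[I,\alpha]}=1_{\mathcal C},\qquad\sum_{\alpha\in\mathcal C|_I:\ \alpha_i=1}1_{[I,\alpha]}=1_{[i]}\quad(i\in I).$$
It follows that $\nu(w|_I\notin\mathcal C|_I)\approx0$. Let $u(\theta)$ be a codeword nearest to $w(\theta)$. Theorem A.2 gives
$$\mathbb E_\nu\operatorname{dist}(w,u)/D\approx0.\tag{7}$$

**Entropy.** The nodes $\xi,\xi'$ in (6) induce a coupling of $\mu$ with itself that nearly preserves $z$. Apply Lemma B.5 to the functions $z1_{E_A}$. The set $[i]+v_j$ is $[i]$ or its complement, according to the $i$-th bit of $v_j$. So, under the resulting coupling of $\nu$ with itself,
$$\mathbb E\operatorname{dist}\big(w(\theta'),w(\theta)+v_j\big)/D\approx0.$$
By (7), the same holds with $u$ in place of $w$. Distinct codewords differ in at least $\kappa D$ places. If $\delta$ is a small enough absolute constant, then $u(\theta')=u(\theta)+v_j$ with probability at least $1/2$.

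Write $u=\sum_ja_jv_j$. For each $j$, flipping $a_j$ changes the law of $(a_1,\dots,a_k)$ by at most $1/2$ in total variation. By the chain rule and (3),
$$2\log_2n\ge\mathsf H(a_1,\dots,a_k)\ge k/2\ge\kappa D/2.$$
Since the family has $O(D^2)$ members, the theorem follows. ∎

### B.5 Proof of Theorem 4.4

We first construct 61 graphs whose $\delta$-models are large.

**A self-similar space.** Let $H=\lceil1/\delta\rceil$. A random point of $V$ has three independent components:

- a uniform sign string, whose length is uniform in $\{0,\dots,H-1\}$;
- a uniform $t\in\mathbb Z_8$;
- a uniform element of $[K]$, where $K$ is large.

Let $s(u)$ be the last sign of the string of $u$, with value $+1$ for the empty string. Put $\alpha(u)=\pi s(u)t/4$. The kernels
$$P(u,v)=\cos\alpha(u)+\cos\alpha(v),\qquad Q(u,v)=\sin\alpha(u)+\sin\alpha(v)$$
have norm 1.

Let $\Omega=V\times\{\pm1\}$ and $a(u,s)=(u,-s)$. We define four measure-preserving maps $\Omega\to V$.

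- The map $\phi_0$ appends $s$ to the string of $u$. If this would give length $H$, it resets the string to empty.
- The map $\phi_1$ sends $(u,s)$ to $u$.
- The map $\phi_2$ is $\phi_0\circ a$.
- The map $\phi_3$ is $\phi_0$ followed by adding the last sign to $t$. This increases $\alpha$ by $\pi/4$.

Write $P_i=P\circ\phi_i$ and $Q_i=Q\circ\phi_i$. The reset has probability at most $\delta$, so
$$P_0=P_1=P_2,\quad Q_2\approx-Q_0,\quad P_3=\frac{P_0-Q_0}{\sqrt2},\quad Q_3=\frac{P_0+Q_0}{\sqrt2}.\tag{8}$$

**Four directions.** Use Lemma B.2 to choose $B$ on $V$ with $p=\delta^2$, and $\Gamma$ on $\Omega$ with $p=\delta^4$. We claim that $Y$ is a direction at $X$ for each of the pairs
$$(X,Y)=(B,P/4),\quad(B,Q/4),\quad(B\circ\phi_0,\Gamma),\quad(\Gamma,B\circ\phi_1).\tag{9}$$

In each case, all copies of $X$ and $Y$ have inner product $O(\delta)$, by the $L^1$–$L^\infty$ bound. For any two random nodes, it follows that
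$$\|(X+Y)(\xi)-(X-Y)(\xi')\|^2=4\|Y\|^2+\|X(\xi)-X(\xi')\|^2-\|Y(\xi)-Y(\xi')\|^2+O(\delta).$$
So it suffices to show that the last squared norm exceeds the preceding one by at most $O(\delta)$.

For the first two pairs, let $\tau=\mathbb P(\xi\ne\xi')$. The last squared norm is at most $2\tau$, and the preceding one is at least $2\tau-O(\delta)$ by Lemma B.2. For the other two pairs, use Lemma B.2 together with
$$\mathbb P(\phi_0\xi=\phi_0\xi')-\delta\le\mathbb P(\xi=\xi')\le\mathbb P(\phi_1\xi=\phi_1\xi').$$
This proves the claim.

**The family.** The masses of $\Omega$ are rational, so splitting nodes makes it uniform. Apply Theorem 4.1, with $Z=0$, to the following 18 kernels:

- $B\circ\phi_i$, $(B+P/4)\circ\phi_i$ and $(B+Q/4)\circ\phi_i$, for $0\le i\le3$;
- $\Gamma$, $B\circ\phi_0+\Gamma$, $\Gamma+B\circ\phi_1$, and their compositions with $a$.

Add the four graphs $X-Y$ from (9). This gives a family $\mathcal G$ with at most 61 members.

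Take a $\delta$-model in which $\check B$ has $n$ nodes. Lemma B.4, applied to (9), gives kernels $z/4$, $x/4$ and $\widehat\Gamma$ on the nodes of $\check B$, and a kernel $\widehat B$ on the nodes of $\check\Gamma$. We have $\|z\|\approx\|x\|\approx1$.

Appendix B.2 gives a joint law $\mathcal J$ of copies joined by boundedly many links. It includes random nodes $\xi_0,\dots,\xi_3$ of $\check B$, corresponding to the $B\circ\phi_i$. It also includes random nodes $\gamma_0,\gamma_2$ of $\check\Gamma$, corresponding to $\Gamma$ and $\Gamma\circ a$. Linear relations pass to the copies. By (8), Lemma B.4(i) and $\phi_1\circ a=\phi_1$,
$$z(\xi_0)\approx z(\xi_1)\approx z(\xi_2),\qquad x(\xi_2)\approx-x(\xi_0),\tag{10}$$
$$z(\xi_3)\approx\frac{(z-x)(\xi_0)}{\sqrt2},\qquad x(\xi_3)\approx\frac{(z+x)(\xi_0)}{\sqrt2},\tag{11}$$
$$\check\Gamma(\gamma_i)\approx\widehat\Gamma(\xi_i),\qquad\check B(\xi_1)\approx\widehat B(\gamma_i)\qquad(i=0,2).\tag{12}$$

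**Iteration.** Call $\xi_0\to\xi_1$ and $\xi_2\to\xi_1$, in any replica of $\mathcal J$, *steps*. Let $J$ be an integer, to be chosen as a small power of $1/\delta$. All copies considered below are joined by $O(J)$ links. For two steps $\zeta_1\to\zeta_1'$ and $\zeta_2\to\zeta_2'$, relation (12) and two applications of Lemma B.4(ii) give
$$\|\check B(\zeta_1')-\check B(\zeta_2')\|\le\|\check B(\zeta_1)-\check B(\zeta_2)\|+CJ\delta^c.$$
The coefficient on the right is 1, so errors only add up. Suppose that two sequences of $j\le J$ steps start at the same random node and end at $\zeta$ and $\zeta'$. Iterating, and then using Lemma B.4(ii) for $x/4$, we obtain
$$\|x(\zeta)-x(\zeta')\|\le\eta:=CJ^2\delta^c.\tag{13}$$

The *standard sequence* from a random node $\xi$ is obtained by gluing fresh replicas of $\mathcal J$ and always using the step $\xi_0\to\xi_1$. Let $\zeta_j$ be its $j$-th node. Let $f_j(\xi)$ be the conditional expectation of $x(\zeta_j)$ given $(\xi(\omega),\xi(\omega'))$. This defines a kernel $f_j$ on the nodes of $\check B$, with $f_0=x$ and $\|f_j\|\le\|x\|$.

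Apply (13) to two conditionally independent standard sequences. This shows that $\|x(\zeta_j)-f_j(\xi)\|\le\eta$. By (13) again, the endpoint $\zeta$ of any sequence of $j$ steps from $\xi$ satisfies $\|x(\zeta)-f_j(\xi)\|\le2\eta$. Now prefix the standard sequence from $\xi_1$ by either of the two steps. We get
$$\|f_{j+1}(\xi_i)-f_j(\xi_1)\|\le3\eta\qquad(i=0,2,\quad0\le j<J).\tag{14}$$
With $c$ as in (13), take $J=\lfloor\delta^{-c/5}\rfloor$. Then $J^2\eta\to0$ as $\delta\to0$.

**Entropy.** Let $\mu$ be the product measure on the $n^2$ pairs of nodes of $\check B$, and let $\nu=z^2\mu/\|z\|^2$. For $\lambda\in[1/10,1/5]$, put
$$\beta_j=\operatorname{sign}(f_j/z)\,1_{|f_j/z|>\lambda}.$$
For uniform $\lambda$, two real numbers receive different symbols with probability at most 20 times their distance.

Apply Lemma B.5 to the couplings induced by $(\xi_0,\xi_1)$ and $(\xi_0,\xi_2)$, using (10) and (14). Averaging over $\lambda$, we find one value for which both of the following hold under $\nu$, up to total variation $CJ\eta$:

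- $(\beta_1,\dots,\beta_J)$ has the same law as $(\beta_0,\dots,\beta_{J-1})$;
- $(\beta_0,\beta_1,\dots,\beta_J)$ has the same law as $(-\beta_0,\beta_1,\dots,\beta_J)$.

We next show that $\beta_0$ is often nonzero. By (11), $\mathbb E_\mu|zx|\approx\frac12\mathbb E_\mu|z^2-x^2|$. Since $|z^2-x^2|+2|zx|\ge z^2+x^2$, we get $\mathbb E_\mu|zx|\ge\frac12-o(1)$. On the other hand,
$$\mathbb E_\mu|zx|\le\lambda\|z\|^2+\|x\|\|z\|\sqrt{\nu(\beta_0\ne0)}.$$
Thus $\nu(\beta_0\ne0)\ge1/25$ for small $\delta$.

By the first property, $(\beta_j,\dots,\beta_J)$ is within $CJ^2\eta$ of $(\beta_0,\dots,\beta_{J-j})$ in total variation. The second property and (3) then give
$$\mathsf H(\beta_j\mid\beta_{j+1},\dots,\beta_J)\ge\frac1{25}-CJ^2\eta\ge\frac1{50}.$$
Summing over $j$ yields $2\log_2n\ge J/50$.

**Conclusion.** Take $\delta=C\varepsilon^{1/8}$ and apply Lemma B.6. The family $\mathcal G^+$ has at most $1+122+\binom{61}2=1953$ members. Each of its $2\varepsilon$-reductions has size at least $\exp(\varepsilon^{-c})$.

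To obtain signless Laplacians, approximate each member by a graph with $N$ equal-mass nodes, by splitting nodes. Rounding optimal couplings shows that the least cost of a permutation tends to the original distance as $N\to\infty$. Fix $N$ so that all these errors are at most $\varepsilon$.

Add one matrix $\rho\mathbf 1\mathbf 1^\top+\rho'I$ to all members, making them nonnegative and diagonally dominant. Each is now the signless Laplacian of a weighted graph with self-loops. For PSD matrices, the function $T\mapsto\operatorname{Tr}(S_1TS_2T^\top)=\|S_1^{1/2}TS_2^{1/2}\|_F^2$ is convex, so some optimal coupling is a permutation. The added matrix cancels under every permutation. Hence an $\varepsilon$-reduction of the new family is a $2\varepsilon$-reduction of $\mathcal G^+$. ∎

### B.6 Proofs of the technical lemmas

**Proof of Lemma B.2.** Choose the entries on and above the diagonal independently, equal to $p^{-1/2}$ with probability $p$ and to zero otherwise. All masses are at most $1/K$. By Hoeffding's inequality, all rows have mean square at most 2 with probability tending to one. Since $R_{uv}=\sqrt p\,R_{uv}^2$, the mean is then at most $2\sqrt p$.

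For couplings $\pi,\pi'$ of the node measure with itself, put
$$\Phi(\pi,\pi')=\sum_{u,u',v,v'}\pi_{uu'}\pi'_{vv'}R_{uv}R_{u'v'}-\operatorname{Tr}\pi\operatorname{Tr}\pi'.$$
The expectation of $R_{uv}R_{u'v'}$ is 1 if $\{u,v\}=\{u',v'\}$, and is $p$ otherwise. The terms with $u=v'$ have total weight at most $1/K$. Hence $0\le\mathbb E\Phi\le p+1/K$.

Changing one independent entry $R_{uv}$ changes $\Phi$ by at most $4m_um_v/p$. McDiarmid's inequality gives
$$\mathbb P(|\Phi-\mathbb E\Phi|>p)\le2\exp(-p^4K^2/8).$$
A vertex of the coupling polytope is determined by its support, which has fewer than $2N$ entries. So there are $\exp(O(K\log K))$ pairs of vertices, with $V_0$ fixed. With probability tending to one, $|\Phi|\le3p$ at all these pairs. By bilinearity it then holds everywhere, in particular for $\pi=\pi'$.

Finally, $\mathbb ER$ is PSD. The entries of $R-\mathbb ER$ are bounded, centered and of variance at most 1. So its spectral norm is at most $3\sqrt N$ with probability tending to one (Füredi & Komlós, 1981). ∎

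**Proof of Lemma B.3.** Take $F=2\Lambda(R+3\sqrt NI)$, which is PSD, nonnegative and $O(\Lambda)$-flat. Here $o(1)$ refers to choosing $p$ small and then $K$ large. The kernel $F$ has $L^1$ norm $o(1)$. Hence all its copies have inner product $o(1)$ with all copies of members of $\mathcal Y$.

Let $\xi,\xi'$ be random nodes and $\tau=\mathbb P(\xi\ne\xi')$. Any copies of $R$ and $\sqrt NI$ have inner product at most $(pN)^{-1/2}$. Using Lemma B.2, and Cauchy–Schwarz for the identity term, we get
$$\|F\|^2-\langle F(\xi),F(\xi')\rangle\ge4\Lambda^2\big(1-(1-\tau)^2\big)-o(1)\ge4\Lambda^2\tau-o(1).$$

The kernels $Y_2(\xi)$ and $Y_2(\xi')$ agree outside the set of pairs $(\omega,\omega')$ with $\xi\ne\xi'$ at $\omega$ or at $\omega'$. On that set, each of $Y_1(\xi)$, $Y_2(\xi)$ and $Y_2(\xi')$ has squared norm at most $2\Lambda^2\tau$, by flatness. Therefore
$$\langle Y_1(\xi),Y_2(\xi')\rangle-\langle Y_1,Y_2\rangle\le4\Lambda^2\tau.$$
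So no coupling raises $\langle F+Y_1,F+Y_2\rangle$ by more than $o(1)$. This is the claim. ∎

**Proof of Lemma B.4.** Attach model copies $p^\pm$ of $B\pm Y$ to $b=\check B(\xi)$. By (M2), (M3) and the parallelogram law,
$$\|p^++p^--2b\|^2=2\|p^+-b\|^2+2\|p^--b\|^2-\|p^+-p^-\|^2\le C\delta.\tag{15}$$
Let $\widehat Y(\xi)$ be the conditional expectation of $p^+-b$ given $(\xi(\omega),\xi(\omega'))$. Given this pair, $p^+$ and $p^-$ are independent, so their conditional variances add. Hence (15) yields
$$\|p^\pm-b\mp\widehat Y(\xi)\|\le C\sqrt\delta.\tag{16}$$
Since $\|p^+-p^-\|=2\|Y\|+O(\sqrt\delta)$, we have $\|\widehat Y\|=\|Y\|+O(\sqrt\delta)$.

For (i), repeat (15) with $p$ in place of $p^+$, which gives the bound $C(\eta+L\delta)$. Then use (16) for $p^-$.

For (ii), let $b_i=\check B(\xi_i)$ and $y_i=\widehat Y(\xi_i)$, and attach $p_i^\pm$ to $b_i$. By (M3),
$$\|p_1^+-p_2^-\|^2+\|p_1^--p_2^+\|^2\ge8\|Y\|^2-CL\delta.$$
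By (16), the left side is $2\|b_1-b_2\|^2+2\|y_1+y_2\|^2+O(\sqrt\delta)$. Since $\|y_1+y_2\|^2=4\|\widehat Y\|^2-\|y_1-y_2\|^2$, we obtain
$$\|y_1-y_2\|^2\le\|b_1-b_2\|^2+C\sqrt{L\delta}.\qquad∎$$

**Proof of Lemma B.5.** Write $z=z(\theta)$, $z'=z(\theta')$, $f=f(\theta)$ and $g'=g(\theta')$. The measure $\min(z^2,z'^2)\pi/\|z\|^2$ has both marginals dominated by $\nu$, and its total mass is at least $1-C\eta$. Complete it arbitrarily to a coupling of $\nu$ with itself. The added mass contributes at most $C\eta$. For the rest, apply Cauchy–Schwarz to
$$\min(z^2,z'^2)\Big|\frac fz-\frac{g'}{z'}\Big|\le|f-g'|\,|z'|+|g'|\,|z-z'|.\qquad∎$$

**Proof of Lemma B.6.** Add to $\mathcal G$ the graph $O$ and the graphs $2G$. For each pair of distinct members $G,H$, also add the kernel $N_{GH}=(x+y)/2$, where $x,y$ are copies attaining $d(G,H)$.

An $\varepsilon$-reduction, with optimal couplings, satisfies (M2) and (M3) with $\delta=\varepsilon$. The kernel $Y=-G$ is a direction at $G$. Let $\check G=-\widehat Y$ be given by Lemma B.4, and put $o_G=\widetilde G-\check G$. Both are kernels on the nodes of $\widetilde G$, and $\|\check G\|=\|G\|+O(\sqrt\varepsilon)$.

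Attach copies $g,h,o$ of $\widetilde G,\widetilde H,\widetilde O$ optimally to a copy $b$ of $\widetilde N_{GH}$. Let $\pi_{GH}$ be the joint law of the nodes $\xi,\xi'$ of $g,h$. Then $\|g-h\|\le d(G,H)+2\varepsilon$. As in (15), $\|g+h-2b\|\le C\sqrt\varepsilon$. Consequently,
$$\|g-o\|^2+\|h-o\|^2\le2\|N_{GH}\|^2+\tfrac12d(G,H)^2+C\sqrt\varepsilon=\|G\|^2+\|H\|^2+C\sqrt\varepsilon.$$
Since $\|h-o\|\ge\|H\|-\varepsilon$, we get $\|g-o\|\le\|G\|+C\varepsilon^{1/4}$. Lemma B.4(i) gives $\|o-o_G(\xi)\|\le C\varepsilon^{1/8}$, and the same holds for $H$. Thus, along every new link,
$$\|o_G(\xi)-o_H(\xi')\|\le C\varepsilon^{1/8}.$$
Along a chain of $L$ new links, the bound is $CL\varepsilon^{1/8}$. Finally,
$$\check G(\xi)-\check H(\xi')=\big(\widetilde G(\xi)-\widetilde H(\xi')\big)-\big(o_G(\xi)-o_H(\xi')\big).$$
So (M2) and (M3) hold for the graphs $\check G$ with $\delta=C\varepsilon^{1/8}$. ∎
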